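# Sharp Limits on Stochastic Dominance for Preconditioned Lasso Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Preconditioned Lasso algorithms project the data onto a subspace meant to keep the signal and discard noise. Wauthier, Jojic and Jordan compare them with the Lasso through the ratio of the largest to the smallest penalty that recovers the signed support. They state that this ratio improves in distribution whenever the subspace contains the relevant columns. We show that this is false and determine what holds instead, under their assumptions of Gaussian noise, irrepresentability and a sign condition.

On designs with vanishing correlations, deleting a principal component orthogonal to all relevant columns can lower the recovery probability from nearly $1/2$ to nearly $0$. For subspaces that do not depend on the noise, the improvement does hold at probability levels of at least $1/2$, and this constant is optimal. At each fixed lower level we find the order of the largest violation, unless the irrepresentability constant is below $e^{-\sqrt p}$. When the subspace is spanned by columns screened against the response, the recovery probability can fall from nearly $1$ to nearly $0$. For $o(p)$ surplus columns we determine the worst-case cost in signal-to-noise ratio, including its leading constant.

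## 1 Introduction

Consider the linear model

$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix and $\beta^*$ has support $S$ of size $1\le k<p$. The Lasso [14] estimates the signs of $\beta^*$ by solving

$$\text{Lasso:}\quad \min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1.\tag{2}$$

Its success depends on the correlations among the columns of $X$ and on the noise [15]. A number of methods [8, 9, 13] therefore transform the data first and solve

$$\text{Preconditioned Lasso:}\quad \min_\beta\ \tfrac12\|P_yy-P_XX\beta\|_2^2+\bar\lambda\|\beta\|_1.\tag{3}$$

Wauthier, Jojic and Jordan [16] compare (2) and (3) without choosing a penalty. The penalties at which the Lasso recovers the signed support form an interval with endpoints $\lambda_l,\lambda_u$. Their figure of merit is $R=\lambda_u/\lambda_l$, with counterpart $\bar R$ for (3). Some penalty succeeds exactly when $R>1$.

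Theorems 1 and 2 of [16] concern projections onto a subspace containing the columns of $X_S$. Such a projection keeps the whole signal and removes part of the noise. Both theorems assert that $\bar R$ then stochastically dominates $R$:

$$\mathbb P(R>t)\le \mathbb P(\bar R>t)\qquad\text{for all }t.\tag{4}$$

Other work on preconditioning addresses different questions. Paul et al. [13] and Jia and Rohe [9] give sufficient conditions for consistency. Ćevid et al. [4] bound the estimation error after shrinking leading singular values. Kelner et al. [10] prove upper and lower bounds for changes of basis in parameter space, and Nouraie and Muller [12] compare left and right transforms. To our knowledge, (4) is the strongest distributional comparison stated for these projections, and it has not been revisited.

We determine how much of (4) is true. Let $\delta<1$ bound the irrepresentability constant of the instance. Under the assumptions of [16], we make four contributions.

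1. Inequality (4) fails for the algorithm of Huang and Jojic [8], even with unit-norm columns and vanishing correlations.
2. For preconditioners that do not depend on the noise, preserve $X_S$ and contract the noise, (4) holds whenever either side is at least $1/2$. It holds for all $t$ once $R$ is multiplied by $1-\delta$. Both constants are optimal.
3. At a fixed level below $1/2$, the largest violation in this class has order $x^2/\log(2/x)$, where $x=\min\{1,\delta\log p\}$. The lower bound requires $p$ large and $\delta\ge e^{-\sqrt p}$.
4. For the algorithm of Paul et al., as formulated in [16], the corrected comparison fails too. Screening in $d=o(p)$ surplus columns can raise the signal-to-noise ratio needed for success probability $\Phi(z)>1/2$ by a factor $(1+o(1))z^{-1}\sqrt{(d/2)\log(p/d)}$. Provided screening keeps $S$, this is the worst case.

The second contribution follows from the inequalities of Ehrhard [7] and Anderson [1]. The special role of Gaussian measure $1/2$ for asymmetric convex sets and their sections is familiar from discrepancy theory [2, 6], and we do not claim that principle as new. The counterexamples and the matching bounds in the last two contributions are, to our knowledge, new.

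Section 2 describes the algorithms, and Section 3 explains why less noise need not help. Section 4 treats fixed subspaces and Section 5 treats screened subspaces. Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Projection Preconditioners

We follow the formulations and abbreviations of [16]. For a set $\mathcal A$ of columns, $\Pi_{\mathcal A}$ is the orthogonal projector onto their span.

**Huang and Jojic [8] (HJ).** Both $P_X$ and $P_y$ project onto the left singular vectors of $X$ with the $q$ smallest singular values. The subspace depends only on $X$.

**Paul et al. [13] (PBHT).** Let $\mathcal A$ contain the $q$ columns with the largest scores $|X_j^\top y|/\|X_j\|_2$. Then $P_X=I$ and $P_y=\Pi_{\mathcal A}$. This version keeps all $q$ singular directions of $X_{\mathcal A}$. The subspace depends on the noise.

**Denoisers.** We call $(P_X,P_y)$ a *denoiser* if it does not depend on $w$ and, with $M=P_X^\top P_y$,

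$$P_X^\top P_XX_S=X_S,\qquad MX_S=X_S,\qquad \|M\|_{\rm op}\le1.\tag{5}$$

HJ is a denoiser when its subspace contains the columns of $X_S$. So is the pair with $P_X=I$ and $P_y$ the projector onto any fixed subspace containing those columns, which is how PBHT is treated in the proofs of [16]. The class also allows directions to be shrunk instead of deleted.

## 3 Penalty Parameter Bounds

### 3.1 The recovery event

Let $s=\operatorname{sgn}(\beta_S^*)$, and define

$$\mu=X_{S^c}^\top X_S(X_S^\top X_S)^{-1}s,\qquad \eta(w)=X_{S^c}^\top(I-\Pi_S)w,$$

$$\gamma=(X_S^\top X_S)^{-1}s,\qquad \epsilon(w)=(X_S^\top X_S)^{-1}X_S^\top w.$$

We call $(X,\beta^*)$ *regular* if $X_S^\top X_S$ is invertible, $\|\mu\|_\infty<1$, and $s_i\gamma_i>0$ for all $i\in S$. These are the standing assumptions of [16]. The optimality conditions for (2) give the following lemma.

**Lemma 1** ([16], after [15]). *For a regular instance, set*

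$$\lambda_l=\max_{j\in S^c}\max\left\{\frac{\eta_j}{1-\mu_j},\frac{-\eta_j}{1+\mu_j}\right\},\qquad \lambda_u=\left(\min_{i\in S}\frac{\beta_i^*+\epsilon_i}{\gamma_i}\right)_+.$$

*The Lasso recovers the signed support if $\lambda_l<\lambda<\lambda_u$. It does not if $\lambda<\lambda_l$ or $\lambda\ge\lambda_u$.*

Our scaling of (2) multiplies both bounds of [16] by $n$, so the ratio $R=R(w)$ is unchanged. As there, $c/0=\infty$ for $c>0$ and $0/0=0$. For $t>0$,

$$R(w)>t\iff\|\Lambda\mu+\eta(w)\|_\infty<\Lambda,\qquad\text{where }\ \Lambda=\frac1t\min_{i\in S}\frac{\beta_i^*+\epsilon_i(w)}{\gamma_i}.\tag{6}$$

The inequalities in (6) read $\pm\eta_j<(1\mp\mu_j)\Lambda$, and $\Lambda$ is concave in $w$. Hence $K_t=\{w:R(w)>t\}$ is an open convex set containing the origin.

The ratio $\bar R$ is defined by applying Lemma 1 to the design $P_XX$ and the noise $P_yy-P_XX\beta^*$.

**Lemma 2.** *Suppose the instance is regular and the two identities in (5) hold, where $P_X,P_y$ may depend on $w$. Then the preconditioned instance is regular and $\bar R=R(Mw)$.*

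### 3.2 Why less noise need not help

By Anderson's inequality, removing an independent component of Gaussian noise cannot lower the probability of a *symmetric* convex set. In (6), however, $\eta$ must lie in a box centered at $-\Lambda\mu$. Extra noise can move $\eta$ toward that center. This is where the argument of [16] breaks down, at Eqs. (55) and (69) of its supplement.

**Intuition.** Three variables suffice. Let $\sigma=1$, let $c>0$ be small, and put

$$X_1=e_1,\qquad X_{2},X_3=\delta e_1+ce_2\pm c^{3/2}e_3,\qquad\beta^*=(c^{-1/4},0,0),$$

with $\delta=\sqrt{1-c^2-c^3}$. Recovery is possible exactly when

$$c^{3/2}|w_3|+|\delta\lambda_u+cw_2|<\lambda_u.$$

As $c\to0$ we have $(1-\delta)\lambda_u=O_P(c^{7/4})$, so this event approaches $\{w_2<0\}$. Now delete the second observation, which contains no signal. The event becomes $c^{3/2}|w_3|<(1-\delta)\lambda_u$, whose probability tends to zero.

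## 4 Comparisons for Fixed Subspaces

We write $A\preceq B$ when $B$ stochastically dominates $A$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

**Consequences for HJ.** The example above has nearly parallel columns and a subspace chosen by hand. Neither feature is needed.

**Theorem 1.** *Fix $t\ge1$, and let $\delta_m\in(0,1/2]$ satisfy $\delta_m\log m\to\infty$. For all large $m$ there is a regular instance with $k=\lceil\sqrt m\rceil$ and $n=p=3m+k$ such that:*

- *the columns have unit norm and pairwise inner products at most $2\delta_m$ in absolute value;*
- *$\|\mu\|_\infty=\delta_m$;*
- *the largest singular value of $X$ is simple, and its left singular vector is orthogonal to $X_S$.*

*For HJ with $q=n-1$, as $m\to\infty$,*

$$\mathbb P(R>t)\to\tfrac12,\qquad\mathbb P(\bar R>t)\to0.\tag{7}$$

These instances meet every hypothesis of Theorem 1 of [16] and violate its conclusion. In the construction, the irrelevant columns share one weak factor, and the signal strength is set so that one group of them narrowly violates (6) on one side. Noise along the factor repairs this about half the time. HJ deletes the factor.

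**Consequences for all denoisers.** The next theorem shows that (7) is the largest possible reversal.

**Theorem 2.** *Consider a regular instance with $\|\mu\|_\infty=\delta$, and any denoiser.*

*(a) For every $t>0$,*

$$\mathbb P(R>t)\le\max\{\tfrac12,\ \mathbb P(\bar R>t)\}.\tag{8}$$

*Moreover, $\mathbb P(R>t)\le\mathbb P(\bar R>t)$ whenever either probability is at least $1/2$.*

*(b) We have $(1-\delta)R\preceq\bar R$. For each $\delta\in(0,1)$, no larger factor is valid for all such instances and denoisers.*

For (a), view the recovery probability as a function of the discarded noise. By Ehrhard's inequality its probit transform is concave, and so lies below a tangent plane. Averaging the resulting bound over Gaussian noise moves it toward $1/2$. Part (b) comes from recentering the box in (6). In particular, (4) is correct when $\mu=0$.

**The size of the violation.** Fix $\alpha\in(0,1/2)$ and define

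$$V_\alpha(\delta,p)=\sup\{\mathbb P(R>t)-\alpha\ :\ \mathbb P(\bar R>t)\le\alpha\}.$$

The supremum is over $t\ge1$, noise levels, denoisers, and regular instances with at most $p$ columns and $\|\mu\|_\infty\le\delta$. Inequality (4) would give $V_\alpha\le0$. Theorems 1 and 2 show instead that $V_\alpha\to1/2-\alpha$ when $\delta\log p\to\infty$.

**Theorem 3.** *For each $\alpha\in(0,1/2)$ there are $c,C,p_0>0$ such that, for $p\ge p_0$ and $e^{-\sqrt p}\le\delta<1$,*

$$c\,\frac{x^2}{\log(2/x)}\le V_\alpha(\delta,p)\le C\,\frac{x^2}{\log(2/x)},\qquad x=\min\{1,\delta\log p\}.\tag{9}$$

*The upper bound holds for every $\delta\in(0,1)$.*

Anti-concentration of Gaussian maxima alone gives an upper bound of order $x$. To obtain (9), we use that bound as a ceiling on the tangent plane from Theorem 2. Noise of size $\tau$ on the probit scale gains $O(\tau^2)$, but incurs a first-order loss whenever it reaches the ceiling. The best balance has $\tau$ of order $x/\sqrt{\log(1/x)}$.

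**Remarks.** At a fixed level below $1/2$, the worst-case violation of (4) vanishes as $p\to\infty$ exactly when $\delta\log p\to0$. The sharpness examples for Theorems 2(b) and 3 have unit-norm columns and delete one direction, which need not be the top principal component.

Averaging over subspaces hides the effect. Suppose the retained subspace is $\operatorname{span}(X_S)\oplus E$, where $k<q<n$ and $E$ is a uniformly random $(q-k)$-dimensional subspace of $\operatorname{span}(X_S)^\perp$, independent of $w$. The projection of $w$ onto $E$ is rotation invariant in $\operatorname{span}(X_S)^\perp$, with squared norm $\sigma^2\chi^2_{q-k}$. Hence $\bar R$ has the law of $R/\sqrt B$ for an independent $B\sim\mathrm{Beta}(\frac{q-k}2,\frac{n-q}2)$, and (4) holds on average over $E$.

## 5 Comparisons for Screened Subspaces

PBHT chooses its subspace after seeing $y$, so Theorem 2 does not apply to it. Write $q=k+d$. When $S\subseteq\mathcal A$, there are $d$ surplus columns. The discussion in [16] suggests that they only make the improvement smaller. In fact they can destroy recovery.

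### 5.1 Failure with high probability

**Theorem 4.** *Let $m,d\to\infty$ with $d\le\sqrt m$. There are regular instances with $k=1$, $n=p=m+2$ and unit-norm columns, whose pairwise inner products are at most $d^{-1/8}$ in absolute value, with the following property. For PBHT with $q=1+d$, with probability tending to one,*

$$S\subseteq\mathcal A,\qquad R\ge\tfrac12d^{1/4},\qquad\bar R\le3d^{-1/4}.$$

Here the Lasso succeeds over a growing range of penalties and screening keeps the true variable, yet PBHT fails at every penalty. The surplus columns all have noise correlations of the same sign. Projecting onto them accumulates this noise along their common factor, which is itself a column of $X$.

### 5.2 The worst-case cost of screening

We measure the cost by how far the noise level must be lowered for PBHT to succeed. For $z>0$, put

$$L_*=\frac1z\sqrt{\frac12\log\binom{p-k}{d}}.\tag{10}$$

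**Theorem 5.** *Fix $z>0$ and $t\ge1$.*

*(a) Suppose a regular instance has $\mathbb P(R>t)\ge\Phi(z)$ at noise level $\sigma_0$. Let $\mathcal A$ be any data-dependent set of $k+d$ columns, and take $P_X=I$, $P_y=\Pi_{\mathcal A}$. For every $u>0$ and every noise level $\sigma\le\sigma_0/(L_*+1+u/z)$,*

$$\mathbb P(S\subseteq\mathcal A,\ \bar R\le t)\le e^{-u^2/2}.$$

*(b) Fix $\kappa\in(0,1)$, and let $p\to\infty$ with $1\le d=o(p)$. There are regular instances with $k=2$, $n=p$ and unit-norm columns that have $\mathbb P(R>t)\ge\Phi(z)$ at noise level $1$. At noise level $1/((1-\kappa)L_*)$, PBHT with $q=2+d$ satisfies*

$$\mathbb P(S\subseteq\mathcal A)\to1,\qquad\mathbb P(\bar R>t)\to0.$$

Even one surplus column can thus cost a factor of order $\sqrt{\log p}$. The upper bound uses a standard symmetrization device: a projector is the average of the identity and a reflection, and reflections preserve Gaussian noise. This averaging halves the factor given by a direct union bound and produces the exact constant. Part (b) shows that marginal screening attains the worst case over all selection rules that keep $S$.

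## 6 Conclusions

Keeping the relevant columns does not make a projection safe for the Lasso. On regular instances, a projection that does not depend on the noise cannot lower a recovery probability of at least $1/2$, but it can reduce a probability just below $1/2$ almost to zero. A projection chosen by screening has no such guarantee, and its worst-case cost is given by (10). We have not determined the leading constant in (9), or its behavior when $\alpha$ tends to zero with $p$.

---

# Supplementary Material

## A Gaussian Inequalities

Let $\nu$ denote standard Gaussian measure. We use four published inequalities.

- **Anderson [1].** If $\zeta$ is a centered Gaussian vector and $C$ is symmetric and convex, then $\mathbb P(\zeta+u\in C)\le\mathbb P(\zeta\in C)$ for every $u$.
- **Ehrhard [7].** For nonempty open convex sets $A,B$ and $0<r<1$,
$$\Phi^{-1}(\nu(rA+(1-r)B))\ge r\Phi^{-1}(\nu(A))+(1-r)\Phi^{-1}(\nu(B)).$$
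- **Isoperimetry [3].** If $\nu(A)\ge\Phi(z)$, the $r$-neighborhood of $A$ has measure at least $\Phi(z+r)$.
- **Nazarov [5].** If $\zeta\in\mathbb R^N$ is centered Gaussian with unit variances, then for $u\in\mathbb R^N$ and $r>0$, with coordinatewise inequalities,
$$\mathbb P(\zeta\le u+r\mathbf 1)-\mathbb P(\zeta\le u)\le r(\sqrt{2\log N}+2).$$

We write $b_m=\Phi^{-1}(1-1/m)\sim\sqrt{2\log m}$. By classical extreme value theory, the maximum of $m$ independent standard normals is $b_m+O_P(1/b_m)$. The same holds for the maximum of their absolute values.

## B Proof of Lemma 2

Let $\bar X=P_XX$ and $\bar w=P_yy-\bar X\beta^*$. The identities in (5) give

$$\bar X^\top\bar X_S=X^\top X_S,\qquad\bar X^\top\bar w=X^\top(My-X_S\beta^*_S)=X^\top Mw.$$

The first shows that $X_S^\top X_S$, $\mu$ and $\gamma$ are unchanged. The second gives $\bar\epsilon=\epsilon(Mw)$ and

$$\bar\eta=\bar X_{S^c}^\top\bar w-\bar X_{S^c}^\top\bar X_S\bar\epsilon=\eta(Mw).\qquad\square$$

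## C Proofs of Section 4

### C.1 Proof of Theorem 1

**The design.** Put $\delta=\delta_m$, $N=3m$, $\tau=\sqrt{\delta/N}$ and $\sigma=1$, and write $\mathbb R^n=\mathbb R^k\oplus\mathbb R^N$. Let $f_1=\mathbf 1_k/\sqrt k$, let $f_2\perp f_1$ be a unit vector in $\mathbb R^k$, and set

$$v_r=\frac{\delta}{\sqrt k}\left(\cos\frac{2\pi r}3\,f_1+\sin\frac{2\pi r}3\,f_2\right),\qquad r=0,1,2.$$

Split $\{1,\dots,N\}$ into groups $0,1,2$ of size $m$, and let $r(j)$ be the group of $j$. The columns are

$$X_i=e_i\oplus0\quad(i\le k),\qquad X_{k+j}=v_{r(j)}\oplus a(e_j+\tau\mathbf 1_N)\quad(j\le N),$$

where $a>0$ satisfies $a^2(1+2\tau+\delta)=1-\delta^2/k$. They have unit norm. For large $m$ we have $a\in[1/2,1]$, and the pairwise inner products are bounded in absolute value by $\delta^2/k+2\tau+\delta\le2\delta$.

Take $S=\{1,\dots,k\}$ and $\beta_S^*=\beta\mathbf 1_k$, with $\beta>0$ chosen below. Then $\gamma=\mathbf 1_k$. The entries of $\mu$ equal $\delta$ on group $0$ and $-\delta/2$ on the other groups, so the instance is regular.

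**The top singular vector.** Let $u=0\oplus\mathbf 1_N/\sqrt N$, which is orthogonal to $X_S$. Since $v_0+v_1+v_2=0$,

$$XX^\top u=a^2(1+\tau N)^2u.$$

The corresponding singular value is at least $\sqrt{\delta N}/2$. Let $V$ have columns $v_{r(j)}$. A unit vector $z=z_1\oplus z_2$ orthogonal to $u$ has $X^\top z=z_1\oplus(V^\top z_1+az_2)$, so

$$\|X^\top z\|_2\le2+\delta\sqrt{N/k}=o(\sqrt{\delta N}).$$

Hence HJ uses $P_X=P_y=I-uu^\top$.

**The recovery events.** Write $w=w^S\oplus g$ and $Z=N^{-1/2}\sum_jg_j$. By Lemma 2, the off-support noise has entries $a(g_j+Y)$ in both problems, where

$$Y=\sqrt\delta\,Z\ \text{ for the Lasso},\qquad Y=-Z/\sqrt N\ \text{ for HJ}.$$

Let $b=b_m$ and $\rho=\delta^{1/4}b^{-1/2}$. Since $\delta b^2\to\infty$,

$$N^{-1/2}\ll 1/b\ll\rho\ll\sqrt\delta\ll\delta b.\tag{11}$$

Set $\lambda_0=a(b-\rho)/(1-\delta)$ and $\beta=b_k+t\lambda_0$. Because $b_k\asymp b$, both problems have

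$$\Lambda=(\beta+\min_iw_i^S)/t=\lambda_0+O_P(1/b).$$

Condition (6) consists of six families of inequalities, one for each group and sign. The family for group $0$ and the positive sign requires

$$\max_{r(j)=0}a(g_j+Y)-(1-\delta)\Lambda=a(\rho+Y)+O_P(1/b)\tag{12}$$

to be negative. In the other five families $\pm\mu_j\le\delta/2$, so the corresponding quantity is at most

$$a(\rho+|Y|)-\delta\lambda_0/2+O_P(1/b).$$

By (11), this is negative with probability tending to one in both problems. It remains to examine (12). For the Lasso it equals $a\sqrt\delta(Z+o_P(1))$, and for HJ it equals $a\rho(1+o_P(1))$. This proves (7). $\square$

### C.2 Proof of Theorem 2

The following lemma is also used for Theorem 3.

**Lemma 3.** *Fix a regular instance, a denoiser and $t>0$. Let $\bar\eta=\eta(Mw)$, and define*

$$G(u)=\mathbb P(\|\Lambda\mu+\bar\eta+u\|_\infty<\Lambda),\qquad u\in\mathbb R^{p-k}.$$

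*Then $\bar\eta$ is independent of $\Lambda$, and:*

1. *$\mathbb P(\bar R>t)=G(0)$, and $\mathbb P(R>t)=\mathbb EG(U)$ for some centered Gaussian vector $U$.*
2. *$0<G(0)<1$, and there is a vector $v$ with $G(u)\le\Phi(\Phi^{-1}(G(0))+v^\top u)$ for all $u$.*
3. *$G(u)\le\mathbb P(\|\bar\eta\|_\infty<\Lambda)$ for all $u$.*

*Proof.* If $Mf=f$, then $\|M^\top f-f\|_2^2=\|M^\top f\|_2^2-\|f\|_2^2\le0$. Thus $M^\top$ also fixes $X_S$, and $M\Pi_S=\Pi_SM=\Pi_S$. It follows that $\Lambda$ is the same in both problems and depends only on $\Pi_Sw$. Both $\eta$ and $\bar\eta$ depend only on the independent vector $(I-\Pi_S)w$. Moreover,

$$\operatorname{Cov}\eta-\operatorname{Cov}\bar\eta=\sigma^2X_{S^c}^\top(I-\Pi_S)(I-MM^\top)(I-\Pi_S)X_{S^c}$$

is positive semidefinite. Let $U$ be an independent centered Gaussian vector with this covariance. Then $(\Lambda,\eta)$ has the law of $(\Lambda,\bar\eta+U)$, and (6) gives the first claim.

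The pairs $(w,u)$ satisfying $\pm(\bar\eta_j+u_j)<(1\mp\mu_j)\Lambda$ for all $j$ form an open convex set containing $(0,0)$. Ehrhard's inequality, applied to its sections, shows that $\Phi^{-1}\circ G$ is concave, with value $-\infty$ on empty sections. Each section lies in $\{\Lambda>0\}$, hence in a half-space, so $G<1$. Also $G>0$ near $0$. Thus $\Phi^{-1}\circ G$ has a supergradient at $0$, which is the second claim.

The third claim is Anderson's inequality, applied conditionally on $\Lambda$. $\square$

**Part (a).** Let $h=\Phi^{-1}(G(0))$ and $\tau^2=\operatorname{Var}(v^\top U)$. For a standard normal $Z$, Lemma 3 gives

$$\mathbb P(R>t)\le\mathbb E\Phi(h+\tau Z)=\Phi\left(\frac h{\sqrt{1+\tau^2}}\right).$$

If $h\ge0$, the right side is at most $\Phi(h)=\mathbb P(\bar R>t)$. If $h<0$, both probabilities are strictly below $1/2$.

**Part (b).** Lemma 3 gives $\mathbb P(R>t)\le\mathbb P(\|\bar\eta\|_\infty<\Lambda)$. On the latter event, $\Lambda'=\Lambda/(1-\delta)$ satisfies

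$$\|\Lambda'\mu+\bar\eta\|_\infty<\delta\Lambda'+\Lambda=\Lambda'.$$

By (6), this means $\bar R>(1-\delta)t$, which proves the dominance.

**A paired design.** For sharpness, take an orthonormal basis $e_*,e_0,e_1,\dots,e_m$, a scalar $v>0$, and $b=b_m$. The single relevant column is $e_*$, with coefficient $\beta>0$. The $2m$ irrelevant columns are

$$\delta e_*+a(ve_0\pm e_i/b),\qquad1\le i\le m,$$

where $a>0$ satisfies $a^2(v^2+b^{-2})=1-\delta^2$. The instance is regular, has unit-norm columns, and has every $\mu_j=\delta$.

Let $\sigma=1$ and $P_X=P_y=I-e_0e_0^\top$. The variables $g=e_*^\top w$, $Z=e_0^\top w$ and $\xi=\max_{1\le i\le m}|w_i|/b$ are independent. Lemmas 1 and 2 give $\lambda_u=\bar\lambda_u=(\beta+g)_+$ and

$$\lambda_l=a\max\left\{\frac{\xi+vZ}{1-\delta},\frac{\xi-vZ}{1+\delta}\right\},\qquad\bar\lambda_l=\frac{a\xi}{1-\delta}.\tag{13}$$

Take $v=1$ and $\beta=m\to\infty$. Then, in probability,

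$$\frac{a\bar R}\beta\to1-\delta,\qquad\frac{aR}\beta\to\left(\max\left\{\frac{1+Z}{1-\delta},\frac{1-Z}{1+\delta}\right\}\right)^{-1}.$$

The second limit is continuous in $Z$ and equals $1$ at $Z=-\delta$. Given a factor $\theta>1-\delta$, choose $c\in(1-\delta,\theta)$. Then $\mathbb P(\theta aR/\beta>c)$ stays bounded away from zero, while $\mathbb P(a\bar R/\beta>c)\to0$. So $\theta R\preceq\bar R$ fails for large $m$. $\square$

### C.3 Proof of Theorem 3

We first put Nazarov's inequality in a form that needs no lower bound on the variances.

**Lemma 4.** *There is an absolute constant $C_0$ such that, for $p\ge3$, $\lambda>0$, $0<\delta\le1/2$ and every centered Gaussian vector $\zeta$ with at most $p$ coordinates,*

$$\mathbb P((1-\delta)\lambda\le\|\zeta\|_\infty<\lambda)\le C_0\delta\log p.$$

*Proof.* Discard coordinates of variance zero. Let $Z_j=\zeta_j/\operatorname{sd}(\zeta_j)$ and $r_j=\lambda/\operatorname{sd}(\zeta_j)$. Put $B=4\sqrt{\log(2p)}$ and $J=\{j:r_j\le B\}$. On the event in question, $|Z_j|<r_j$ for all $j$, and $|Z_j|\ge(1-\delta)r_j$ for some $j$.

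If that index is in $J$, then $|Z_j|\ge r_j-\delta B$. Nazarov's inequality for $(Z_J,-Z_J)$ bounds the probability of this case by $\delta B(\sqrt{2\log(2p)}+2)$.

For $j\notin J$, since $r\varphi(r/2)$ decreases on $[2,\infty)$,

$$\mathbb P((1-\delta)r_j\le|Z_j|<r_j)\le2\delta r_j\varphi(r_j/2)\le\delta B/(2p)^2.$$

Summing these bounds proves the lemma. $\square$

Let $h=\Phi^{-1}(\alpha)<0$. All constants below depend only on $\alpha$. It suffices to treat $x\le x_0$ for a small constant $x_0$. For larger $x$, the upper bound follows from $V_\alpha\le1/2$, and the lower bound follows by decreasing $\delta$ to $x_0/\log p$.

**Upper bound.** Suppose $G(0)\le\alpha$. We have $G(0)\ge\mathbb P(\|\bar\eta\|_\infty<(1-\delta)\Lambda)$. The third claim of Lemma 3, together with Lemma 4 applied conditionally on $\Lambda$, gives

$$G(u)\le\alpha+C_0x\le\Phi(h+D),\qquad D=C_1x,$$

for small $x$. Combining this with the first two claims of Lemma 3, we obtain a $\tau\ge0$ such that

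$$\mathbb P(R>t)-\alpha\le\Gamma:=\mathbb E\Phi(h+W)-\Phi(h),\qquad W=\min\{D,\tau Z\}.$$

Assume $\Gamma>0$, so that $\tau>0$. Separating the event $Z\le-1$ gives

$$\Gamma\le D-\bar\Phi(1)\big(\Phi(h)-\Phi(h-\tau)\big)\le D-c_1\min\{\tau,1\}.$$

When $D<c_1$, this forces $\tau\le D/c_1$. Next, $\mathbb EW^2\le\tau^2$ and

$$\mathbb EW=-\mathbb E(\tau Z-D)_+\le-\tau\bar\Phi(1+D/\tau).$$

Taylor's theorem and $|\varphi'|\le1$ therefore give

$$0<\Gamma\le\tau^2-\varphi(h)\,\tau\,\bar\Phi(1+D/\tau).$$

Hence $\bar\Phi(1+D/\tau)\le\tau/\varphi(h)\le C_2D$. Since $\bar\Phi^{-1}(C_2D)\sim\sqrt{2\log(1/D)}$ as $D\to0$, we get $D/\tau\ge\sqrt{\log(1/D)}$ for small $D$. Thus

$$\Gamma\le\tau^2\le\frac{D^2}{\log(1/D)}.$$

**Lower bound.** Use the paired design with $m=\lfloor(p-1)/2\rfloor$. For a constant $K\ge1$ and a number $\ell$, both chosen below, set

$$\omega=\frac K{\log p},\qquad v=\frac\delta{\sqrt{24\log(1/x)}},\qquad\beta=\frac\ell\omega,\qquad t=\frac{1-\delta}{a\omega}.$$

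For small $x$ we have $v\le\omega$. Since $a\le b$, we also have $t\ge1$ for large $p$. Put $L=\ell+\omega g$. By (13),

$$\bar R>t\iff\xi<L,$$

$$R>t\iff\xi+vZ<L\ \text{ and }\ (1-\delta)(\xi-vZ)<(1+\delta)L.\tag{14}$$

Let $T=(\ell-\xi)/\omega$, and choose $\ell$ so that $\mathbb P(\xi<L)=\mathbb E\Phi(T)=\alpha$.

The variables $(\xi-1)\log p$ are tight. Taking $K$ large therefore makes $(\xi-1)/\omega$ as small in probability as we wish, uniformly over large $p$. The equation $\mathbb E\Phi(T)=\alpha$ then forces $(\ell-1)/\omega$ to be close to $h$. In particular $\ell>0$ for large $p$, as the design requires, and $\mathbb P(|T-h|>|h|/2)$ can be made arbitrarily small.

For $r\in[1/2,1]$, the quantity $-T\varphi(rT)$ is always at least $-1$. It is at least $(|h|/2)\varphi(3h/2)$ when $|T-h|\le|h|/2$. We can thus fix $K$ so that

$$\mathbb E[-T\varphi(rT)]\ge c_2>0\qquad\text{for all }r\in[1/2,1].$$

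Let $r_0=(1+v^2/\omega^2)^{-1/2}$. Then $r_0\ge1/2$ and $1-r_0\ge v^2/(4\omega^2)$, so

$$\mathbb P(\xi+vZ<L)=\mathbb E\Phi(r_0T)=\alpha+\int_{r_0}^1\mathbb E[-T\varphi(rT)]\,dr\ge\alpha+\frac{c_2x^2}{96K^2\log(1/x)}.$$

If the first inequality in (14) holds and the second fails, then $(1-\delta)(\xi-vZ)>(1+\delta)(\xi+vZ)$, that is, $vZ<-\delta\xi$. This has probability at most

$$\bar\Phi\left(\frac\delta{2v}\right)+\mathbb P(\xi<\tfrac12)\le x^3+\exp\left(-2m\bar\Phi(b/2)\right).$$

Since $m\bar\Phi(b/2)=m^{3/4+o(1)}$, the last term is at most $e^{-3\sqrt p}\le\delta^3\le x^3$ for large $p$. Therefore

$$\mathbb P(R>t)-\alpha\ge\frac{c_2x^2}{96K^2\log(1/x)}-2x^3,$$

while $\mathbb P(\bar R>t)=\alpha$. Taking $x_0$ small completes the proof. $\square$

## D Proofs of Section 5

Both counterexamples rest on one computation.

**Lemma 5.** *Let $e_0,\dots,e_m$ be orthonormal, let $g$ be standard Gaussian, and write $g_l=e_l^\top g$. Let $T$ index the $d$ largest of $g_1,\dots,g_m$, and let $Q$ project onto $\operatorname{span}\{e_l+e_0/\sqrt d:l\in T\}$. If $m/d\to\infty$, then*

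$$e_0^\top Qg\ge(1-o_P(1))\sqrt{\tfrac d2\log(m/d)}.$$

*Proof.* Put $f=d^{-1/2}\sum_{l\in T}e_l$. The vector $(e_0+f)/2$ lies in the range of $Q$, and $(e_0-f)/2$ is orthogonal to that range. Thus $Qe_0=(e_0+f)/2$, and

$$e_0^\top Qg=\frac12\Big(g_0+\frac1{\sqrt d}\sum_{l\in T}g_l\Big).$$

Fix $c\in(0,1)$. The number of $l\ge1$ with $g_l>c\sqrt{2\log(m/d)}$ is binomial with mean $d(m/d)^{1-c^2+o(1)}$. By Chebyshev's inequality it exceeds $d$ with probability tending to one. On that event every $g_l$ with $l\in T$ exceeds the threshold. Since $g_0=O_P(1)$ and $c$ is arbitrary, the claim follows. $\square$

### D.1 Proof of Theorem 4

Take an orthonormal basis $e_*,e_0,\dots,e_m$, and put $\sigma=1$, $\delta=d^{-1/8}$ and $b=\sqrt{2\log m}$. The relevant column is $e_*$, with coefficient $\beta=d^{1/4}b$. The irrelevant columns are

$$X_0=e_0,\qquad X_l=\delta e_*+a(e_l+e_0/\sqrt d)\quad(1\le l\le m),$$

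where $a>0$ satisfies $a^2(1+1/d)=1-\delta^2$. The instance is regular with $\|\mu\|_\infty=\delta$. The nonzero inner products between distinct columns are $\delta$, $a/\sqrt d$ and $\delta^2+a^2/d$, all at most $\delta$ for large $d$.

The screening score of $e_*$ is $\beta+O_P(1)$, and that of $X_0$ is $O_P(1)$. Uniformly in $l\ge1$,

$$X_l^\top y=\delta(\beta+w_*)+aw_0/\sqrt d+aw_l=d^{1/8}b\,(1+o_P(1)).$$

So, with probability tending to one, PBHT selects $e_*$ and the $d$ columns $X_l$ with the largest $w_l$. In that case $\Pi_{\mathcal A}=e_*e_*^\top+Q$, with $Q$ as in Lemma 5.

We have $\lambda_u=\bar\lambda_u=\beta+O_P(1)$ and

$$\lambda_l\le\frac{\|\eta\|_\infty}{1-\delta}\le(1+o_P(1))\,b.$$

The column $X_0$ has $\mu_0=0$. Lemmas 2 and 5, together with $d\le\sqrt m$, give

$$\bar\lambda_l\ge e_0^\top Qw\ge(1-o_P(1))\frac{\sqrt d\,b}{2\sqrt2}.$$

Dividing proves both bounds, since $2\sqrt2<3$. $\square$

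### D.2 Proof of Theorem 5

**Part (a).** The set $K=K_t/\sigma_0$ is open and convex, with $\nu(K)\ge\Phi(z)$. It contains the open ball of radius $z$ about the origin, because otherwise a separating hyperplane would place it in a half-space of measure below $\Phi(z)$. For $c>1$, the set $cK=K+(c-1)K$ therefore contains the $(c-1)z$-neighborhood of $K$. Isoperimetry gives the inequality of Landau and Shepp [11]:

$$\nu(cK)\ge\Phi(cz).\tag{15}$$

Write $w=\sigma g$, and set $c_1=1+u/z$ and $c_2=c_1+2L_*$. There are $N=\binom{p-k}d$ sets $B\supseteq S$ of size $k+d$. For each, $O_B=2\Pi_B-I$ is orthogonal, so $O_Bg$ is standard Gaussian. By (15), the events

$$g\in c_1K,\qquad O_Bg\in c_2K\quad\text{for every such }B$$

all hold except with probability at most

$$\bar\Phi(u)+N\bar\Phi\big(u+\sqrt{2\log N}\big)\le e^{-u^2/2}.$$

When they hold, convexity and $0\in K$ give, for every $B$,

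$$\Pi_Bw=\frac\sigma2(g+O_Bg)\in\sigma(c_1+L_*)K\subseteq\sigma_0K=K_t.$$

If $S\subseteq\mathcal A$, Lemma 2 now gives $\bar R=R(\Pi_{\mathcal A}w)>t$.

**Part (b).** Put $m=p-3$, and take an orthonormal basis $f_1,f_2,e_0,\dots,e_m$. The relevant columns are $f_1,f_2$. For $\theta,\rho\in(0,1/2]$, the irrelevant columns are

$$X_0=\tfrac{1-\theta}2(f_1+f_2)+ae_0,\qquad X_l=f+\rho(e_l+e_0/\sqrt d)\quad(1\le l\le m).$$

Here $a=\sqrt{1-(1-\theta)^2/2}\ge1/\sqrt2$, and $f\in\operatorname{span}(f_1,f_2)$ satisfies

$$f^\top(f_1+f_2)=1-\theta/2,\qquad\|f\|_2^2=1-\rho^2(1+1/d).$$

Such an $f$ exists because the first equation has a solution of squared norm below $1/2$, while the required squared norm is at least $1/2$. All columns have unit norm.

Let $z'=z/(1-\kappa/2)$, and give both relevant columns the coefficient $\beta=taz'/\theta$. The instance is regular, with $\mu_0=1-\theta$ and $\mu_l=1-\theta/2$ for $l\ge1$. The positive-sign inequality for $X_0$ in (6) is

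$$aw_0<\theta\Lambda=az'+\frac\theta t\min_{i=1,2}f_i^\top w.\tag{16}$$

Fix $p$, take $\sigma=1$, and let $\theta,\rho\to0$. Then $\Lambda\to\infty$, $\theta\Lambda\to az'$, and $\eta_l\to0$ for $l\ge1$. Every inequality in (6) other than (16) thus holds with probability tending to one, and $\mathbb P(R>t)\to\Phi(z')>\Phi(z)$. For each $p$, fix $\theta$ and $\rho\le1/m$ small enough that $\mathbb P(R>t)\ge\Phi(z)$.

Now let $p\to\infty$ with $\sigma=1/((1-\kappa)L_*)$, which tends to zero. Up to errors that are uniformly $o_P(1)$, the inner products with $y$ are

$$\beta\ \text{ for }f_1,f_2,\qquad\beta-taz'/2\ \text{ for }X_1,\dots,X_m,\qquad\beta-taz'\ \text{ for }X_0.$$

These values and the gaps between them are positive and bounded away from zero. Among $X_1,\dots,X_m$, the inner products differ only through $\rho w_l$. With probability tending to one, PBHT therefore selects $S$ and the $d$ columns with the largest $w_l$, so that $\Pi_{\mathcal A}=\Pi_S+Q$.

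Since $d=o(p)$, we have $\log\binom{p-2}d\sim d\log(m/d)$. Lemma 5 gives

$$e_0^\top\Pi_{\mathcal A}w\ge(1-o_P(1))\,\sigma zL_*=(1-o_P(1))\frac z{1-\kappa}.$$

By Lemma 2 and (16), the event $\bar R>t$ requires $e_0^\top\Pi_{\mathcal A}w<z'+o_P(1)$. Because $z'<z/(1-\kappa)$, its probability tends to zero. $\square$
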